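# Flexible Trace Ratio Problems in O(m log log(1/ε)) Eigenproblems: A Dimension-Free Algorithm and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many embedding methods learn an $m$-dimensional subspace by minimizing a ratio of traces. Nie, Cai and Huang introduced a flexible version of this model and proved that a Newton iteration converges to its global optimum. Their guarantee has two limitations: 1) it needs a starting value that may not exist; 2) its quadratic rate is local and does not bound the number of iterations. We give an algorithm that needs no starting value and reaches relative error $\varepsilon$ after $O(m\log\log(1/\varepsilon))$ symmetric eigenproblems. The constant is absolute. It does not depend on the number of samples or features, the regularization, the conditioning or any eigenvalue gap, and the optimum need not be attained. The result holds for a class that also contains the classical trace ratio problem. For this class we prove a matching lower bound, for $m\ge2$ and small $\varepsilon$, against every deterministic method based on such eigenproblems.

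## 1 Introduction

In subspace learning, the target dimension $m$ is usually much smaller than the number of features $d$ and the number of samples $n$. Trace ratio criteria are optimized by solving a sequence of large eigenproblems, so one would like the length of this sequence to be independent of $d$ and $n$.

For the classical trace ratio problem, the standard iteration is Newton's method [7,11]. Zhang, Liao and Ng proved local quadratic convergence under an eigenvalue gap condition [14], and superlinear convergence without it [15]. See [3] for a further rate and [6] for a subspace method. Accelerations are known for combinatorial ratios [5] and for twice differentiable value functions [4], and minimax rates for methods that use values and slopes of a concave function are studied in [9]. Nie, Cai and Huang [12] proposed flexible locality and globality preserving projections (FLGPP), and showed that their algorithm is a globally convergent Newton method [12, Theorems 2 and 3]. To our knowledge, none of these results gives a $\log\log(1/\varepsilon)$ bound that is uniform in the data and the dimension.

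We prove such a bound. Newton's method linearizes a sum of $m$ eigenvalues, and its accuracy can be spoiled by all the eigenvalues that lie just above the $m$-th. We linearize only the part of the sum below a visible gap, and handle the rest with a generalized eigenproblem. This step can fail only near $2(m-1)$ scales, however large the matrices are (Theorem 2). We then show that the resulting product $m\log\log(1/\varepsilon)$ is necessary (Theorem 3).

Several ingredients have precedents. The rule that adapts the requested precision is Abbott's quadratic interval refinement [1], also used in [13]. Generalized eigenproblems replace scalar root finding for trust-region subproblems in [2]. Lemma 2 is in the spirit of quadratic residual bounds [8], and the lower bound uses a resisting oracle [10]. As in [12], eigenproblems are solved exactly. All logarithms have base 2.

## 2 Flexible Trace Ratio Problems Revisited

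### 2.1 Review of the Model

Given data $X\in\mathbb R^{d\times n}$, positive semi-definite Laplacians $L$ and $L_q\ne0$, and $\gamma>0$, the FLGPP problem [12, Eq. (18)] is

$$\inf_{F,\;W^TW=I_m}\frac{Tr(F^TLF)+\gamma\|X^TW-F\|_F^2}{Tr(F^TL_qF)}.\tag{1}$$

We treat the more general problem

$$\lambda^*=\inf\left\{\frac{Tr(Z^TAZ)}{Tr(Z^TBZ)}:\ Z^TCZ=I_m,\ Tr(Z^TBZ)>0\right\},\tag{2}$$

where $A,B,C\succeq0$, $A+C\succ0$, $B\neq0$ and $\operatorname{rank}C\ge m$. The classical trace ratio problem has $C=I$. Problem (1) has

$$Z=\begin{bmatrix}W\\F\end{bmatrix},\quad A=\begin{bmatrix}\gamma XX^T&-\gamma X\\-\gamma X^T&L+\gamma I\end{bmatrix},\quad B=\begin{bmatrix}0&0\\0&L_q\end{bmatrix},\quad C=\begin{bmatrix}I&0\\0&0\end{bmatrix},$$

and always satisfies these assumptions.

### 2.2 Eigenvalues of Pencils

Let $\operatorname{ind}(H)$ be the number of negative eigenvalues of a symmetric matrix $H$. For $S\succeq0$, the $i$-th eigenvalue of the pencil $(H,S)$ is

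$$\sigma_i(H,S)=\sup\{t:\operatorname{ind}(H-tS)<i\}\in[-\infty,\infty].$$

Thus a real $t$ satisfies $t\le\sigma_i(H,S)$ exactly when $\operatorname{ind}(H-tS)<i$. Define

$$\mu_i(\lambda)=\sigma_i(A-\lambda B,C),\qquad f_j=\mu_1+\dots+\mu_j,\qquad f_0=0,\qquad g=f_m.$$

Each $\mu_i$ is nonincreasing.

By an *eigenproblem* we mean finding the first $m$ eigenpairs of $(A-\lambda B,C)$, or of $(A+\alpha C,B+\beta C)$ with $\beta\ge0$. Whenever we use one, a Schur complement on the kernel of the second matrix either reduces it to an ordinary symmetric eigenproblem or shows that $g(\lambda)=-\infty$. For (1), its order is at most $d+n$.

**Lemma 1.** *The following statements hold.*

*(a) For $1\le j\le m$, $f_j(\lambda)=\inf_{Z^TCZ=I_j}Tr(Z^T(A-\lambda B)Z)$. In particular, $f_j$ is concave.*

*(b) $\lambda\le\lambda^*$ if and only if $g(\lambda)\ge0$. For $\lambda<\lambda^*$, the form $A-\lambda B$ is positive definite on $\ker C$.*

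*(c) For $\beta\geq 0$, $\mu_i(\lambda)\ge\beta\lambda-\alpha$ if and only if $\lambda\le\sigma_i(A+\alpha C,B+\beta C)$.*

**Proof:** Choose coordinates with $C=\operatorname{diag}(I,0)$ and partition $H=A-\lambda B$ accordingly. Suppose that $H_{22}\succeq0$ and that the range of $H_{21}$ lies in that of $H_{22}$. A congruence preserving $C$ then turns $H$ into $\operatorname{diag}(H_{11}-H_{12}H_{22}^+H_{21},H_{22})$, and (a) is Ky Fan's principle. Otherwise $z^THz$ is unbounded below on $z^TCz=1$, and both sides of (a) are $-\infty$.

The equivalence in (b) follows from (a) and $A\succeq0$. It gives $A-\lambda^*B\succeq0$ on $\ker C$. If $\lambda<\lambda^*$ and the form $A-\lambda B$ vanishes at $z\in\ker C$, then $z^TBz=z^TAz=0$, so $z=0$.

Both conditions in (c) say that $\operatorname{ind}(A+\alpha C-\lambda B-\lambda\beta C)<i$. □

### 2.3 Limitations of the Newton Iteration

For (1), put $N=(L-\lambda L_q+\gamma I)^{-1}$. When $N\succ0$, the $\mu_i(\lambda)$ are the eigenvalues of $\gamma X(I-\gamma N)X^T$. The algorithm of [12] applies Newton's method to $g$, starting from a point where $N\succ0$ and $g\le0$.

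Take the complete graph on four vertices with one edge removed. Its Laplacian has orthonormal eigenvectors $v_1,v_2,v_3$ with eigenvalues $2,4,4$. Let $L_q$ be the centering matrix, let $\gamma=m=1$, and let $X$ have rows $v_2+\eta v_1$ and $v_3$. Then $N\succ0$ means $s=3-\lambda>0$, and

$$g=\frac{1+s}{2+s}+\eta^2\min\{0,\,1-1/s\}.$$

For $\eta=0$, no starting point exists. For $\eta=1$, every $s_0\in(0,1/2]$ is admissible, but a Newton step at most doubles $s$. Reaching error $1/4$ therefore takes at least $\log(1/(4s_0))$ steps, which is unbounded over the admissible starts.

## 3 A Dimension-Free Optimization Algorithm

### 3.1 Proposed Algorithm

The algorithm keeps a bracket $l\le\lambda^*\le l+\delta$, and each round tries to gain $q$ bits. By Lemma 1(c), one eigenproblem finds where a line meets the graph of $\mu_{j+1}$. We try two lines. The first detects an eigenvalue that falls steeply near $\lambda^*$. The second is accurate when $\mu_{j+1},\dots,\mu_m$ nearly coincide at $\lambda^*$.

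---

**Algorithm 1.** Solving problem (2) with relative error $\varepsilon\in(0,1/4]$

Compute $u=\sigma_1(A+g(0)C,B)$. Set $\delta_{\min}=\varepsilon u/(3(m+1))$ and $q=1$. Set $(l,\delta)=(0,u)$ if $g(0)>0$, and $(l,\delta)=(u,\delta_{\min})$ otherwise.

**While** $\delta>\delta_{\min}$:

1. Put $\theta=2^{-q-1}$, $\kappa=\theta/(8m)$ and $\hat\lambda=l-\delta$. For $i\le m$, compute $\hat\mu_i=\mu_i(\hat\lambda)$ and $C$-orthonormal eigenvectors $z_i$. Put $G=g(\hat\lambda)$.
2. Let $j$ be the largest index in $\{1,\dots,m-1\}$ with $\hat\mu_{j+1}-\hat\mu_j>10G$, or $0$ if there is none. Put $b=\sum_{i\le j}z_i^TBz_i$ and define
$$\hat f(\lambda)=f_j(\hat\lambda)-b(\lambda-\hat\lambda),\qquad e(\lambda)=3-(\lambda-\hat\lambda)/\delta,$$
$$\ell_1(\lambda)=\hat\mu_{j+1}-Ge(\lambda),\qquad \ell_2(\lambda)=-\frac{\hat f(\lambda)}{m-j}-\kappa Ge(\lambda).$$
3. For $i=1,2$, write $\ell_i(\lambda)=\beta_i\lambda-\alpha_i$ and compute $\nu_i=\sigma_{j+1}(A+\alpha_iC,B+\beta_iC)$.
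4. If some $\nu\in\{\nu_1,\nu_2\}$ has $g(\nu-\theta\delta)\ge0>g(\nu+\theta\delta)$, the round *succeeds*. Replace $(l,\delta,q)$ by $(\nu-\theta\delta,\,2\theta\delta,\,2q)$.
5. Otherwise the round *fails*. Bisect the bracket by testing $g(l+\delta/2)\ge0$, and replace $q$ by $\max\{1,q/2\}$.

**Output** the bracket and the matrix $Z$ constructed in Theorem 1.

---

A round uses at most eight eigenproblems.

### 3.2 Convergence Analysis

Lemma 4 below shows that the initial bracket is valid and that $u\le(m+1)\lambda^*$. The loop runs only when $g(0)>0$. In that case concavity, monotonicity and $g(\lambda^*)\ge0$ give $g>0$ on $(-\infty,\lambda^*)$. Hence $G>0$ and $\beta_1,\beta_2>0$.

**Theorem 1.** *Algorithm 1 terminates and yields a feasible $Z$ whose objective value is at most $(1+\varepsilon)\lambda^*$.*

**Proof:** Each round preserves the bracket by Lemma 1(b), and at least halves $\delta$. At termination, $l+3\delta\le(1+\varepsilon)\lambda^*$.

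Suppose $u>0$, and put $\lambda=l+2\delta>\lambda^*$. If $A-\lambda B$ is positive definite on $\ker C$, its first $m$ eigenvectors attain $g(\lambda)<0$, so their ratio is below $\lambda$. Otherwise some $z\in\ker C$ has $0<z^TAz\le\lambda z^TBz$. Take any $Z$ with $Z^TCZ=I_m$ and add a large multiple of $z$ to one column. This brings the ratio below $l+3\delta$, and a suitable multiple is found from a scalar quadratic inequality.

If $u=0$, then $g(0)=0$. So $\ker A$ has dimension at least $m$ and contains a vector outside $\ker B$. A $C$-orthonormal $m$-frame in $\ker A$ whose span contains this vector has ratio zero. □

The next lemma controls the linearization error without using any norm of $B$.

**Lemma 2.** *Let $1\le j<m$ and $\lambda_0<\lambda^*$. Let $b=\sum_{i\le j}z_i^TBz_i$, where the $z_i$ are the first $j$ $C$-orthonormal eigenvectors at $\lambda_0$. Suppose that $r>0$ and $\mu_j(\lambda_0)<c\le\mu_{j+1}(\lambda_0+r)$. Put*

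$$\omega=\frac1r+\frac b{c-\mu_j(\lambda_0)}.$$

*Then for $0\le y<1/\omega$,*

$$f_j(\lambda_0)-\frac{by}{1-\omega y}\le f_j(\lambda_0+y)\le f_j(\lambda_0)-by.\tag{3}$$

*The upper bound holds for all $y$, without the hypothesis on $c$ and $r$.*

**Proof:** The upper bound follows from Lemma 1(a). For the lower bound, extend $z_1,\dots,z_j$ to a basis in which

$$A-\lambda_0B-cC=\operatorname{diag}(H_1,H_2),\qquad C=\operatorname{diag}(I_j,C_2).$$

Then $H_1\preceq-\Delta I$ with $\Delta=c-\mu_j(\lambda_0)$, and $Tr(B_{11})=b$.

We claim that $B_{22}\preceq\omega H_2$. For $\xi>0$, positive semi-definiteness of $B$ gives

$$B\succeq\operatorname{diag}\Big(-\xi B_{11},\ \frac{\xi}{1+\xi}B_{22}\Big).$$

Consequently,

$$A-(\lambda_0+r)B-cC\preceq\operatorname{diag}\Big(-(\Delta-r\xi b)I,\ H_2-\frac{r\xi}{1+\xi}B_{22}\Big).$$

Let $\xi$ increase to $\Delta/(rb)$, or to infinity if $b=0$. The first block stays negative definite, and $r\xi/(1+\xi)\to1/\omega$. The left side has at most $j$ negative eigenvalues, so the second block must be positive semi-definite. This proves the claim.

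For $0<\omega y<1$ we also have $B\preceq\operatorname{diag}(B_{11}/(1-\omega y),\,B_{22}/(\omega y))$. Hence

$$A-(\lambda_0+y)B-cC\succeq\operatorname{diag}(H_1',0),\qquad H_1'=H_1-\frac{yB_{11}}{1-\omega y}\prec0.$$

If $Z^TCZ=I_j$, the first block $Z_1$ of $Z$ satisfies $Z_1Z_1^T\preceq I$, so $Tr(Z_1^TH_1'Z_1)\ge Tr(H_1')$. Lemma 1(a) now gives the lower bound. □

We next identify where a round can fail. Assume $g(0)>0$, and write $\mu_i^*=\mu_i(\lambda^*)$. These numbers are finite for $i\le m$, since $g(\lambda^*)\ge0$. For $1\le i<m$, define

$$\Delta_i=\mu_{i+1}^*-\mu_i^*,\qquad \rho_i=\sup\{y\ge0:\mu_{i+1}(\lambda^*+y)\ge\mu_i^*+\Delta_i/2\},$$

and put $D=\sup_{t>0}g(\lambda^*-t)/t\in(0,\infty]$. We call the $2(m-1)$ numbers $\Delta_i/D$ and $\rho_i$ the *critical scales*. They may be $0$ or $\infty$, and the algorithm does not need to know them.

**Lemma 3.** *Let $K=400m^4/\theta^2$. A round succeeds if no critical scale lies in $(\delta/K,K\delta)$.*

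**Proof:** Put $\rho=\theta\delta$ and $\lambda'=\lambda^*+\rho$. It suffices to show that $\nu_1$ or $\nu_2$ lies in $[\lambda^*,\lambda']$. Since $\delta\le\lambda^*-\hat\lambda\le2\delta$, we have $e(\lambda^*)\ge1$ and $e(\lambda')\le2$. Monotonicity and $g(\lambda^*)\ge0$ give

$$\hat\mu_i-\mu_i^*\ge0,\qquad\sum_{i\le m}(\hat\mu_i-\mu_i^*)\le G.\tag{4}$$

Thus $\ell_1(\lambda^*)\le\mu_{j+1}^*$, so $\nu_1\ge\lambda^*$ by Lemma 1(c). We may assume $\nu_1>\lambda'$. Then

$$\mu_{j+1}(\lambda')\ge c:=\hat\mu_{j+1}-2G.\tag{5}$$

*Step 1: comparing $G$ with $D\delta$.* If $j\ge1$, apply Lemma 2 with $\lambda_0=\lambda^*-\rho$, $r=2\rho$ and this $c$. The slope $b_0$ at $\lambda_0$ satisfies $b_0\rho\le f_j(\lambda_0)-f_j(\lambda^*)\le G$. Also $c-\mu_j(\lambda_0)>8G$. Hence $\omega\le5/(8\rho)$, and the choice $y=4\rho/3$ gives

$$f_j(\lambda^*+\rho/3)\ge f_j(\lambda^*)-8G.$$

For $j<i\le m$, the choice of $j$ and (5) give $\mu_i(\lambda^*+\rho/3)\ge c\ge\mu_i^*-10mG$. So for every $j\ge0$,

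$$g(\lambda^*+\rho/3)\ge g(\lambda^*)-10m^2G.$$

The concave function $g$ is therefore finite and continuous near $\lambda^*$. It follows that $g(\lambda^*)=0$, that $-D$ is its left derivative there, and that $g(\lambda)\le-D(\lambda-\lambda^*)$ for all $\lambda$. Evaluating this at $\hat\lambda$ and at $\lambda^*+\rho/3$ yields

$$G/2\le D\delta\le30m^2G/\theta.\tag{6}$$

*Step 2: the gaps.* By the hypothesis and (6), each $\Delta_i$ is either at least $KG/2$ or at most $30m^2G/(\theta K)\le\kappa G/m$. By (4), it differs from $\hat\mu_{i+1}-\hat\mu_i$ by at most $G$. The choice of $j$ therefore gives

$$\mu_m^*-\mu_{j+1}^*\le\kappa G,\qquad\text{and}\qquad\Delta_j\ge KG/2\ \text{ if }j\ge1.\tag{7}$$

*Step 3: the tangent.* We claim that

$$0\le\hat f(\lambda)-f_j(\lambda)\le\kappa G\qquad(\hat\lambda\le\lambda\le\hat\lambda+3\delta).\tag{8}$$

This is trivial for $j=0$. Otherwise put $c'=\mu_j^*+\Delta_j/2$. By (7), $c'\le c$, so (5) gives $\rho_j\ge\theta\delta>\delta/K$. The hypothesis then forces $\rho_j\ge K\delta$.

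Apply Lemma 2 at $\hat\lambda$ with level $c'$ and $r=K\delta$. Here $b\delta\le G$ and $c'-\hat\mu_j\ge KG/4-G\ge KG/8$, so $\omega\le9/(K\delta)$. For $y\le3\delta$, the two bounds in (3) differ by

$$\frac{b\omega y^2}{1-\omega y}\le\frac{162G}{K}\le\kappa G,$$

where we used $\theta\le1/4$. This proves (8).

*Step 4: the second line.* By (7), (8) and $g(\lambda^*)=0$,

$$\ell_2(\lambda^*)\le\frac{\mu_{j+1}^*+\dots+\mu_m^*}{m-j}-\kappa G\le\mu_{j+1}^*.$$

Hence $\nu_2\ge\lambda^*$. If $\nu_2>\lambda'$, then $\mu_{j+1}(\lambda')\ge\ell_2(\lambda')$, and so

$$g(\lambda')\ge f_j(\lambda')+(m-j)\ell_2(\lambda')\ge-\kappa G-2m\kappa G\ge-\tfrac38\theta G.$$

But (6) gives $g(\lambda')\le-D\theta\delta\le-\theta G/2$, a contradiction. □

**Theorem 2.** *There is an absolute constant $c_1$ such that, on every instance of (2), and in particular of (1), Algorithm 1 solves at most*

$$c_1\min\{\,m\log\log(1/\varepsilon),\ \log(m/\varepsilon)\,\}$$

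*eigenproblems.*

**Proof:** Assume that the loop is entered. Let $t=\log(u/\delta)$ and $T=\log(3(m+1)/\varepsilon)$. Rounds are run while $t<T$. A success increases $t$ by $q$ and a failure increases it by $1$, so there are at most $T+1$ rounds.

A value $q>1$ occurs only after a success that increased $t$ by at least $q/2$. Thus every round has $q\le2T$, and at most $\log(4T)$ values of $q$ occur in rounds.

Put $h=11+4\log m$, so that $\log K\le2q+h$. By Lemma 3, the failures with a given $q$ have $t$ in a union of at most $2(m-1)$ fixed intervals of length $4q+2h$. Between two such failures, $t$ increases by at least $q/2$. This is clear for $q=1$, and for $q\ge2$ a success with parameter $q/2$ must intervene. Each interval therefore contains at most $9+4h/q$ of these failures. Summing over the powers of two, the total number of failures is at most

$$2(m-1)\big(9\log(4T)+8h\big).$$

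Each success raises $\log q$ by one, each failure lowers it by at most one, and its final value is at most $\log(4T)$. Successes thus outnumber failures by at most $\log(4T)$, and there are $O(m\log T+m\log m)$ rounds.

If $\log(1/\varepsilon)\ge m$, this is $O(m\log\log(1/\varepsilon))$. Otherwise $T+1=O(m)$. □

### 3.3 Finding the Initial Bracket

**Lemma 4.** *The number $u=\sigma_1(A+g(0)C,B)$ satisfies $u/(m+1)\le\lambda^*\le u$. If $g(0)=0$, then $\lambda^*=u$.*

**Proof:** We have $0\le u<\infty$ and $A+g(0)C\succeq uB$. Every feasible $Z$ has $Tr(Z^TAZ)\ge g(0)$, so

$$u\,Tr(Z^TBZ)\le Tr(Z^TAZ)+mg(0)\le(m+1)Tr(Z^TAZ).$$

This gives $u\le(m+1)\lambda^*$, and $u\le\lambda^*$ if $g(0)=0$.

For $\lambda>u$, Lemma 1(c) gives $\mu_1(\lambda)<-g(0)$. Since $\mu_1(0)\ge0$, we also have $\sum_{i=2}^m\mu_i(\lambda)\le\sum_{i=2}^m\mu_i(0)\le g(0)$. Hence $g(\lambda)<0$ and $\lambda>\lambda^*$. □

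### 3.4 Shift Invariance

In (1), replacing $X$ by $X+c\mathbf 1^T$ amounts to the substitution $F\mapsto F+\mathbf 1c^TW$. Since $L\mathbf 1=L_q\mathbf 1=0$, this is a simultaneous congruence of $A,B,C$ that leaves $W$ unchanged. With corresponding choices of eigenvectors, Algorithm 1 produces the same brackets and the same projection.

## 4 A Matching Lower Bound

### 4.1 Oracle Model

Let $C=I$ and fix any $p\ge1$. A *query* names a pencil $(A-\lambda B,I)$, or $(A+\alpha I,B+\beta I)$ with $\beta\ge0$. The answer consists of its $p$ smallest eigenvalues, some valid choice of eigenvectors $Z$, and the products $AZ$ and $BZ$. A method has no other access to $A$ and $B$, but may compute freely with all past answers. The model covers Newton's method, Algorithm 1, and methods that solve the problem exactly on the span of all past eigenvectors.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $m\ge2$, $p\ge1$ and $\log(1/\varepsilon)\ge m^{c_0}$. In sufficiently large dimension, every deterministic method that finds $\lambda^*$ within relative error $\varepsilon$ needs at least*

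$$(m-1)\left\lfloor\tfrac13\log\log(1/\varepsilon)\right\rfloor$$

*queries in the worst case, even when $\frac12I\preceq A\preceq3I$ and $I\preceq B\preceq2I$.*

Some restriction on $\varepsilon$ is necessary, because of the second bound in Theorem 2. In the proof, an adversary moves the optimum down a tree of intervals, using $m-1$ hidden blocks in turn. The auxiliary symbols below are local to this section.

### 4.2 Construction of the Instances

Put $x=1-\lambda$, so that $A-\lambda B=(A-B)+xB$. We specify this affine matrix function and regard $g$ as a function of $x$. All eigenvalues will have slopes in $[1,2]$, so $g$ has slopes in $[m,2m]$. Set

$$k=\left\lfloor\tfrac13\log\log(1/\varepsilon)\right\rfloor,\qquad T=(m-1)(k+1),\qquad\tau=\frac{5^{-T}}{2000m^2}.$$

**The tree.** Let $\delta_0=\tau$. For each multiple $t_0$ of $k+1$ with $0\le t_0<T$, define

$$\delta_{t_0+i}=\delta_{t_0}\tau^{4\cdot6^{i-1}}\qquad(1\le i\le k+1).$$

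Then $\delta_{t+1}\le\tau^4\delta_t$. For $c_0$ large enough, $\log(1/\delta_T)=O(m^2k6^k)\le8^k$, so $\delta_T\ge\varepsilon$.

The top node is $[0,\delta_0]$. A node $[y,y+\delta_t]$ of depth $t<T$ has five children of length $\delta_{t+1}$, with left ends $y_i=y+i\delta_t/6$, $1\le i\le5$.

**The base instance.** Summing over the left ends $y$ of all leaves, define

$$V(x)=2x-5^{-T}\sum_y(x-y)_+.$$

This concave function has slopes in $[1,2]$, and its slope drops by $5^{-t}$ across each node of depth $t$. Place each of its affine pieces $p+m$ times on the diagonal. Add at least $T$ spare coordinates with diagonal entry $1+2x>V(x)$. Initially $g=mV$, with root $0$.

A query is a vertical or nonincreasing line $\Gamma$ in the $(x,\mu)$-plane, and its answer lists the first $p$ intersections with eigenvalue graphs. Let $x_\Gamma$ be the abscissa at which $\Gamma$ meets $V$. Since $V$ has multiplicity at least $p$, only intersections on or below $V$ matter. In particular, a block whose eigenvalues all exceed $V$ at $x_\Gamma$ does not affect the answer.

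**The blocks.** A phase starts when the root of $g$ is the left end of a node $[a,a+s]$ of depth $t_0$. Put $c=5^{-t_0}$ and

$$P(x)=V(a)+\big(V'(a-)-c/2\big)(x-a),\qquad\ell(x)=P(x)+2s+\tfrac c4(x-a).$$

The drop in slope across the node gives

$$V(x)\le P(x)-\tfrac c2|x-a|+s,\qquad\ell(x)\ge V(x)+s.\tag{9}$$

During the phase we turn spare coordinates into a block

$$\ell(x)I+s\big(E-\kappa(x)e_1e_1^T\big),\qquad\kappa(x)=\frac{\ell(x)-P(x)+h}{s},\tag{10}$$

where $0<h\le ms/3$, $E$ is symmetric, $E_{11}=0$ and $\|E\|_2\le1/100$. Reading off the slopes and the values at $x=1$ confirms the bounds on $B$ and $A$ in Theorem 3.

Let $\varphi(x)$ be the lowest eigenvalue of (10), and put $z(x)=(\ell(x)-\varphi(x))/s$. By interlacing and (9), all other eigenvalues of the block exceed $V$. Moreover, $\varphi\ge\min\{P-h,\ell\}-s/100$ and $z\le\max\{\kappa,0\}+1/100$. If $\varphi(x)\le V(x)$, then (9) gives $|x-a|\le2(h+1.01s)/c$. Therefore

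$$\varphi(x)\le V(x)\quad\Longrightarrow\quad|x-a|\le s/\tau\ \text{ and }\ 1\le z(x)\le3m.\tag{11}$$

Where $z\ge1/2$, the lowest eigenvalue is simple, with eigenvector $v(z)=(E+zI)^{-1}e_1$. There $dz/d\kappa=(e_1^Tv)^2/\|v\|^2\ge1/2$, so

$$z'(x)\ge c/(8s).\tag{12}$$

With $j\le m-1$ blocks, whose lowest eigenvalues are $\varphi_1,\dots,\varphi_j$, we have

$$g=(m-j)V+\sum_{i\le j}\min\{V,\varphi_i\}.\tag{13}$$

### 4.3 Analysis of the Adversary

**Proof of Theorem 3:** We keep an instance that is consistent with all answers and whose root is the left end of the current node. A query $\Gamma$ received at depth $t$ will be answered after moving to a child whose left end is at least $\tau\delta_t$ from $x_\Gamma$. Every later block has $s\le\tau^4\delta_t$ and has $a$ in this child. By (11), it never affects that answer.

*Opening a phase.* Start with the $1\times1$ block $\varphi=P-h$. Choose $h$ so that the root moves to $a'=a+s/6$, the left end of the first child. By (13), this requires

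$$V(a')-P(a')+h=g_{\rm old}(a')\in[ms/6,ms/3].$$

Since $V(a')-P(a')=cs/12$, we get $0<h\le ms/3$. For the rest of the phase, $\varphi\le P-h<V$ on this child. There $g=R+\varphi$, where $R$ is fixed during the phase, $R-V$ is concave, and the slopes of $R$ lie in $[0,2(m-1)]$.

*The invariant.* Some eigenvectors of the current block will be *frozen*. At the current node $[y,y+\delta]$, we keep a unit vector $w$ orthogonal to all of them such that

$$\rho\le\tau^3\psi^2,\qquad\text{where }\rho=\delta/s,\quad\psi=|w^Tv(z(y))|.\tag{14}$$

Initially $w=e_1$, $\rho=\tau^4$ and $\psi\ge1/(3m)$, so (14) holds.

*Moving the root.* Use one spare coordinate to replace $E$ by

$$E^+=\begin{bmatrix}E&\eta w\\\eta w^T&0\end{bmatrix},\qquad0\le\eta\le\tau.$$

There are $k$ such moves in a phase, so $\|E\|_2\le k\tau\le1/100$ throughout. Frozen vectors, padded with zero, keep their eigenvalues and their products with $A$ and $B$.

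For $\eta=0$, the function $g$ is unchanged. For $\eta=\tau$, restrict the block at $y$ to the span of $v(z(y))$ and the new coordinate. Since $\|v\|\le2$ and $z\le3m$, this $2\times2$ matrix shows that $\varphi(y)$ falls by at least

$$s\tau^2\psi^2/(16m)\ge2m\delta.$$

By continuity, each of $y_1,\dots,y_5$ is the root for some $\eta\in[0,\tau]$. Such an $\eta$ is at least $\rho/6$, because $g$ changes by at most $s\eta$.

*Choosing the child.* Let $\Gamma$ be the next query. Consider three of the five points $(y_i,V(y_i))$, or three of the five points $(y_i,-R(y_i))$. The slope of $V$, and hence of $R$, drops by at least $5^{-T}$ across the middle child. So the middle point is at vertical distance at least $5^{-T}\delta/72$ from the chord through the other two. All slopes have absolute value at most $2m$, so the triangle has width at least $5^{-T}\delta/(216m)>6\tau\delta$.

Thus at most two points of each family lie within $3\tau\delta$ of $\Gamma$. Choose an index that is exceptional for neither family, move the root to that point $y^+$, and answer the query from the new instance. The graph of the new lowest eigenvalue $\varphi^+$ passes through $(y^+,-R(y^+))$. Since $V$ and $\varphi^+$ have slopes at most $2$, the line $\Gamma$ meets both graphs at abscissae at least $\tau\delta$ from $y^+$.

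*Preserving the answer.* If $\varphi^+(x_\Gamma)\le V(x_\Gamma)$, let $x_0$ be the abscissa where $\Gamma$ meets $\varphi^+$. Otherwise let $x_0=x_\Gamma$. Put $z_0=z^+(x_0)$.

If $z_0\in[1/2,3m]$, freeze $v^+(z_0)$. By interlacing it remains the lowest eigenvector of the block at $x_0$, so the answer stays valid.

If $z_0\notin[1/2,3m]$, then (11) shows that $x_0=x_\Gamma$. Later moves can only increase $z(x_0)$, and to at most $\max\{z_0,0\}+1/100$. By (11), the block stays above $V$ there. In this case we freeze nothing and keep $w$.

*Restoring the invariant.* Write $v^+(z)=(\bar v,v_{\rm new})$ for $z\ge1/2$. Block elimination gives

$$v_{\rm new}=-\frac\eta z\,w^T\bar v,\qquad w^T\bar v=\frac{w^Tv(z)}{1-(\eta^2/z)\,w^T(E+zI)^{-1}w}.\tag{15}$$

In particular, $|w^T\bar v|\ge|w^Tv(z)|$.

Let $z_1=z^+(y^+)$. Since $\varphi=-R$ at the root, $|z_1-z(y)|\le2m\rho$. The function $w^Tv(z)$ is $2$-Lipschitz for $z\ge1$, so (14) gives $|w^Tv(z_1)|\ge\psi-4m\rho\ge\psi/2$. If nothing was frozen, this shows $\psi^+\ge\psi/2$.

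Otherwise let $w^+$ be the unit vector along $(\eta w/z_0,1)$. By (15), it is orthogonal to all frozen vectors. By (12), $|z_1-z_0|\ge c\tau\rho/8$. Hence

$$\psi^+\ge\frac{\eta|z_1-z_0|}{2z_0z_1}\cdot\frac\psi2\ge\frac{c\tau\rho^2\psi}{1728m^2}\ge\tau^2\rho^2\psi.$$

In both cases $\tau^3(\psi^+)^2\ge\tau^4\rho^5\ge\rho^6=\rho^+$, which is (14) at the child.

*Counting.* The $m-1$ phases provide $(m-1)k$ moves, one for each query. If the method stops after fewer queries, another move is available, possibly after opening a phase. It gives five instances that are consistent with all answers, and whose optimal values are at most $1$ and differ by at least $\delta_{T-1}/6>2\varepsilon$. No output is correct for two of them. □

## 5 Conclusion

The FLGPP problem can be solved globally to relative error $\varepsilon$ with $O(m\log\log(1/\varepsilon))$ eigenproblems, with no starting value and no dependence on the size or conditioning of the data. For the class (2), this order is optimal among deterministic methods in the oracle model of Section 4, once $m\ge2$ and $\log(1/\varepsilon)\ge m^{c_0}$. The hard instances are classical trace ratio problems, and we have not proved the lower bound for the particular matrices arising from (1). The constants have not been tuned, and we make no claim that the algorithm is faster than Newton's method on typical data.
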